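# Shared Bases Save Exactly One Order of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Basis Models make additive models scalable by building all shape functions from $B$ shared, learned bases. Their original guarantee on $B$ concerns smooth univariate shape functions. It does not cover feature interactions, where sharing matters most. We determine the required number of bases with no assumption on smoothness or on the dependence between features. The task is to reproduce every bounded additive model of order $k$ in $D$ features, on any $n$ points, with normalized $\ell_p$ error $\varepsilon$. Up to factors depending only on $k$, this takes exactly

$$\min\Big\{D^k,\ \sqrt n,\ pA,\ A\log\big(2+\sqrt n/A\big)\Big\}$$

bases, where $A=D^{k-1}/\varepsilon^2$. At a fixed mean squared error, main effects therefore need a constant number of bases, while pairwise interactions need a number linear in $D$. The proof rests on a domination inequality that does not depend on how many values the features take, and on a rank reduction theorem for matrices of bounded Frobenius norm.

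## 1 Introduction

A generalized additive model (GAM) [7] adds up one shape function per feature, and a GA$^2$M [13] also has one per pair of features. Fitting a separate network to each term [1] quickly becomes expensive. The Neural Basis Model (NBM) of Radenovic, Dubey and Mahajan [19] instead writes all terms of the same order as linear combinations of $B$ learned functions. Its authors recommend $B=100$ for main effects and $B=200$ for pairs, whatever the dataset.

They give two reasons to expect that a small $B$ is enough. One is the heuristic that features are correlated. The other is a theorem for main effects: $O(\log D)$ bases suffice when the shape functions lie in a ball of a kernel space with exponentially decaying spectrum. That theorem uses a fixed eigenbasis. It does not describe what learned bases can do for irregular shape functions, or for interactions.

We ask the question with these assumptions removed. *Suppose we know only that an additive model always predicts a value in $[-1,1]$. How many shared bases does it take to reproduce its predictions?* A model of order $k$ has about $D^k$ terms, and they may be unrelated to one another. We show that at any small fixed mean squared error the answer is of order $D^{k-1}$.

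There are four contributions. (i) We find the optimal number of bases jointly in the dimension, the dataset size, the accuracy and the error norm (Theorem 1). (ii) We show that the terms of a bounded model are controlled, at all inputs at once, by a single probability distribution on its features (Theorem 2). One consequence is that every bounded GA$^2$M can be pruned to $O(D/\varepsilon^2)$ terms under any data distribution. (iii) We extend the rate behind the sharp Johnson–Lindenstrauss lemma from rank-one constraints to all constraints of bounded Frobenius norm (Theorem 3). (iv) We give one family of models that proves the lower bound in every regime (Proposition 1).

## 2 Related work

The closest result is the kernel bound of [19] described above. Kishimoto et al. [10] combine NBMs with feature and pair selection, and evaluate the combination empirically. We know of no earlier sharp bound on the number of learned bases for interaction models.

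Maurey's sampling argument [18] approximates $\sum_S f_S$ in $\ell_p$ with $O\big(p(\sum_S\|f_S\|_\infty)^2/\varepsilon^2\big)$ terms. For $k=1$ this already gives the upper bound $pA$. It also gives it for higher orders if each feature takes boundedly many values, through Littlewood and Bohnenblust–Hille inequalities [12, 5, 22, 3]. The constants in those inequalities depend on the number of values, so they do not apply to arbitrary functions of continuous features. Theorem 2 removes this dependence. Its proof combines a minimax argument in the style of Pietsch [17] with correlated sampling by exponential clocks [14, 11].

Exact semidefinite rank reduction is due to Barvinok [4] and Pataki [16], and it supplies our upper bound $\sqrt n$. Random sketches [8, 23] satisfy $n$ constraints approximately, at the cost of a factor $\log n$ in the rank $B$. Building on Alon and Klartag [2], Jain [9] recently improved this factor to $\log(2+n/B^2)$ for positive semidefinite constraints of rank one. Our constraints are neither of rank one nor positive semidefinite. Theorem 3 obtains the same factor for them, although its output need not be positive semidefinite. We take the use of Šidák's inequality with Gaussian concentration from [2, 20], and add a recursion on the correction terms.

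## 3 Method

### 3.1 Background

**Additive models of order $k$.** A GA$^k$M is a function on $[0,1]^D$ of the form

$$g(x)=f_\emptyset+\sum_{1\le |S|\le k}f_S(x_S),$$

where $x_S$ lists the coordinates in $S$ by increasing index. The functions $f_S$ are arbitrary. We call $g$ *bounded* if $|g|\le1$ on $[0,1]^D$.

The decomposition is not unique. For upper bounds we use the *anchored* one,

$$f_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,g(x_T,0),$$

where $(x_T,0)$ is $x$ with the coordinates outside $T$ set to zero. These terms vanish for $|S|>k$, and Möbius inversion gives $g(x_T,0)=\sum_{S\subseteq T}f_S(x_S)$.

**Basis models [19].** An NB$^k$M with $B$ bases is a function

$$\hat g(x)=a_\emptyset+\sum_{1\le|S|\le k}\ \sum_{b=1}^B a_{Sb}\,h_{|S|,b}(x_S),$$

where the functions $h_{r,b}:[0,1]^r\to\mathbb R$ are shared by all terms of order $r$. On a finite dataset a wide enough ReLU network interpolates any such functions, so we do not restrict them.

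**The number of bases.** For a dataset $x^1,\dots,x^n\in[0,1]^D$, with repetitions allowed, let $\|\phi\|_p=(\frac1n\sum_t|\phi(x^t)|^p)^{1/p}$. For $p=\infty$ take the maximum. Let $B^\star$ be the least $B\ge1$ such that, for every bounded GA$^k$M $g$ and every dataset of size $n$, some NB$^k$M $\hat g$ with $B$ bases has $\|g-\hat g\|_p\le\varepsilon$.

### 3.2 Our result and construction

**Theorem 1.** *For each $k\ge1$ there are $c_k,C_k>0$ and $\varepsilon_k\in(0,1]$ with the following property. Let $D\ge k$, $n\ge1$, $p\in[1,\infty]$ and $0<\varepsilon\le\varepsilon_k$. Put*

$$A=\frac{D^{k-1}}{\varepsilon^2},\qquad \Lambda=\min\Big\{D^k,\ \sqrt n,\ pA,\ A\log\Big(2+\frac{\sqrt n}{A}\Big)\Big\}.$$

*Then $c_k\Lambda\le B^\star\le C_k\Lambda$.*

The bases are constructed in three steps. The theorems are proved in the Appendix.

**Weighting the features.** For weights $\alpha_i$ on the features, write $\alpha(S)=\sum_{i\in S}\alpha_i$.

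**Theorem 2.** *Let $g$ be a bounded GA$^k$M with anchored terms $f_S$. There is a strictly positive probability vector $\alpha$ such that*

$$\sum_{1\le|S|\le k}\frac{f_S(x_S)^2}{\alpha(S)}\le K:=2k^6\,18^{2k}\qquad\text{for all }x\in[0,1]^D.$$

For a single $x$, such weights follow from a Littlewood inequality. The difficulty is that different terms can be large at different inputs, and one $\alpha$ must serve them all.

**Turning predictions into traces.** Fix an order $r\le k$. The numbers $\pi_S=\alpha(S)/\binom{D-1}{r-1}$ form a probability distribution on sets of size $r$. Evaluate every shape function on the input of every term, and set

$$M(x)_{TS}=\sqrt{\pi_T/\pi_S}\;f_S(x_T),\qquad |S|=|T|=r.\tag{1}$$

Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Then $\langle M(x),I\rangle$ is the order-$r$ part of $g(x)$. If $X=UV^\top$, where $U$ and $V$ have $B$ columns, then

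$$\langle M(x),X\rangle=\sum_{|T|=r}\sum_{b=1}^B\sqrt{\pi_T}\,U_{Tb}\,h_{r,b}(x_T),\qquad h_{r,b}=\sum_{|S|=r}\frac{V_{Sb}}{\sqrt{\pi_S}}\,f_S.\tag{2}$$

This is the order-$r$ part of a model with $B$ bases. It remains to replace $I$ by a matrix of low rank.

**Reducing the rank.** Let $\psi(t)=\sqrt t+t$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For any $M_1,\dots,M_n\in\mathbb R^{d\times d}$ with $\|M_t\|_F\le1$ and any integer $B\ge1$, there is a matrix $X$ of rank at most $B$ with*

$$\max_t|\langle M_t,X-I\rangle|\le C\,\psi\Big(\frac{\log(2+n/B^2)}{B}\Big).$$

### 3.3 Discussion

**NBM vs. NB$^2$M.** For $p=2$ and large $n$, Theorem 1 gives $\Theta(\min\{D,\varepsilon^{-2}\})$ bases for main effects and $\Theta(\min\{D^2,D\varepsilon^{-2}\})$ for pairs. A default $B$ that ignores the dimension thus has a worst-case guarantee for main effects, and at no higher order.

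**Correlated features.** The upper bound holds for every dataset, and the hard datasets come from a product distribution. Boundedness alone accounts for the saving.

**Sharing vs. selection.** Let $Z=\sum_S\alpha(S)=\sum_{j<k}\binom{D-1}{j}\le D^{k-1}$. Draw $S$ with probability $\alpha(S)/Z$. Then $Zf_S(x_S)/\alpha(S)$ is an unbiased estimate of $g(x)-f_\emptyset$, and by Theorem 2 its variance is at most $KZ$ at every $x$. Averaging independent draws proves the following.

**Corollary 1.** *Under any distribution on $[0,1]^D$, a measurable bounded GA$^k$M is within root mean squared error $\varepsilon$ of its bias plus $\lceil KD^{k-1}/\varepsilon^2\rceil$ of its anchored terms, suitably reweighted.*

A model with $B$ terms is also a model with $B$ bases. By Theorem 1, the corollary is therefore optimal for $D^{-1/2}\le\varepsilon\le\varepsilon_k$. On large datasets, sharing and selection have the same worst-case rate.

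On small datasets they differ. An exact fit never needs more than $\sqrt{2n}$ bases (Appendix A.1), but it can need $n-1$ terms. An example is the mean of $n$ binary features, evaluated on the rows of a Hadamard matrix.

## 4 Hard instances

### 4.1 Models and datasets

**Selector models.** Let $m$ be a power of two and $H$ an $m\times m$ Hadamard matrix. Let $q\ge1$ be an integer with $m+(k-1)q\le D$.

- The first $m$ features are *selectors*. They are followed by consecutive blocks $I_1,\dots,I_{k-1}$ of $q$ features each. Any remaining features are unused and set to $0$.
- Let $\mathcal T=I_1\times\dots\times I_{k-1}$ and $N=|\mathcal T|=q^{k-1}$. For $k=1$, the set $\mathcal T$ contains only the empty tuple.
- Block feature $j$ holds a sign $z_j$. We write $z^T=\prod_{j\in T}z_j$.
- Selector $i$ holds a sign $s_i$ and a label $u_i=(T_i,c_i)\in\mathcal T\times[m]$.

Encode these values as points of $[0,1]$, with one encoding for all selectors and one for all block features. Define

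$$g(u,s,z)=\frac1m\sum_{i=1}^m H_{ic_i}\,s_i\,z^{T_i},\tag{3}$$

and extend $g$ to $[0,1]^D$ by rounding each coordinate to its nearest code. This is a bounded GA$^k$M, with one term for each set $\{i\}\cup T$.

**A single selector.** Take $k=2$, $m=1$ and $q=D-1$, so that $g=sz_u$, and let all values be uniform and independent. For fixed $u$, the coefficient of $sz_j$ in an NB$^2$M comes only from the term $\{1,j\}$. As a matrix in $(j,u)$, these coefficients have rank at most $B$. For $g$ they form the identity. By Parseval's identity, the mean squared error is at least $1-B/(D-1)$. With $D=2000$ and $B=200$, about 90% of the variance is lost.

**Many selectors.** The general case gives the dependence on $\varepsilon$, $p$ and $n$. Its datasets are uniform samples, closed under $2^k$ sign flips.

**Proposition 1.** *There are $c_0,C_0>0$, depending only on $k$, with the following property. Suppose that $m\ge2$, $1\le w\le\min\{m,p\}$ and $C_0\,mNe^w\le\sqrt n$. Then there is a dataset of size $n$ on which the model (3) satisfies*

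$$\|g-\hat g\|_p>c_0\sqrt{w/m}$$

*for every NB$^k$M $\hat g$ with at most $mN/4$ bases.*

### 4.2 Comparison with baselines

The table lists guarantees for $p=2$, large $n$ and $D^{-1/2}\le\varepsilon\le\varepsilon_k$.

| Method | Assumption | Number of bases |
|---|---|---|
| One basis per term | none | $O(D^k)$ |
| Maurey sampling | bounded, $k=1$ | $O(\varepsilon^{-2})$ |
| Maurey sampling with Bohnenblust–Hille | bounded, $v$ values per feature | $C(k,v)\,D^{k-1}\varepsilon^{-2}$ |
| **Theorem 1** | **bounded** | $\Theta_k(D^{k-1}\varepsilon^{-2})$ |

For $k\ge2$ and unrestricted features, Maurey's bound gives no worst-case saving. The model (3) has $\sum_S\|f_S\|_\infty=N$, which can be of order $D^{k-1}$, and the bound squares this quantity.

The $O(\log D)$ bound of [19] concerns a different class. It requires smoothness, but allows the range of $g$ to grow with $D$. Neither result implies the other.

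## 5 Conclusion and future work

For every fixed interaction order, we have determined up to constants how many shared bases a bounded additive model needs. At fixed mean squared error, sharing saves a factor of $D$, and in the worst case it saves no more.

The result has limits. It counts bases and does not bound the size of the network that computes them. It requires boundedness on the whole cube, and its constants are far from optimal. The construction preserves predictions, but it may change the individual shape plots substantially. It remains open whether gradient descent attains these bounds, and how they change when each feature is restricted to a given number of bins.

## A Appendix

Logarithms are natural, and $C$ denotes an absolute constant that may change between lines. We abbreviate $f_S(x_S)$ to $f_S(x)$. We use the following published results.

**(F1) Exact rank reduction [4, 16].** If $n$ linear equations have a positive semidefinite solution, they have one of rank $r$ with $r(r+1)/2\le n$.

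**(F2) Hanson–Wright inequality [25].** Let $X_m=\frac1m\sum_{b\le m}\gamma_b\gamma_b^\top$, where the $\gamma_b$ are independent standard Gaussian vectors. If $\|M\|_F\le1$ and $1\le p<\infty$, then $(\mathbb E|\langle M,X_m-I\rangle|^p)^{1/p}\le C\psi(p/m)$.

**(F3) Šidák's and Talagrand's inequalities [21, 24].** The standard Gaussian measure $\gamma(\mathcal K)$ of an intersection $\mathcal K$ of origin-symmetric slabs is at least the product of their measures. A standard Gaussian vector $Q$ satisfies $\mathbb E\operatorname{dist}(Q,\mathcal K)^2\le2\log(1/\gamma(\mathcal K))$.

**(F4) Bonami's inequality [15].** A polynomial $Q$ of degree at most $d$ in uniform signs has $\mathbb EQ^4\le9^d(\mathbb EQ^2)^2$. By Hölder and Paley–Zygmund, $(\mathbb EQ^2)^{1/2}\le3^d\,\mathbb E|Q|$ and $\mathbb P(Q^2\ge\frac14\mathbb EQ^2)\ge9^{-d-1}$.

**(F5) Uniform convergence [25].** For a class of events of VC dimension $d$ and $n$ independent samples, the expected largest gap between frequency and probability is at most $C\sqrt{d/n}$.

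### A.1 Proof of Theorem 1

**Upper bound.** Fix $r\le k$ and $y\in[0,1]^r$. Form a random $x$ by setting each coordinate independently to a uniformly chosen entry of $y$. Then $\mathbb P(x_S=y)\ge r^{-r}$ whenever $|S|=r$. Taking expectations in Theorem 2 gives $\sum_{|S|=r}f_S(y)^2/\alpha(S)\le r^rK$. Hence the matrix (1) satisfies, for every $x$,

$$\|M(x)\|_F^2=\sum_T\pi_T\sum_S\frac{f_S(x_T)^2}{\pi_S}\le\sigma^2:=k^kKD^{k-1}.$$

By (2), it suffices to find, for each $r$, a matrix $X$ of rank $O_k(\Lambda)$ with $\|\langle M(\cdot),X-I\rangle\|_p\le\varepsilon/k$. There is one choice for each term of $\Lambda$. Let $C_1\ge2$.

1. The matrix $X=I$ has rank at most $D^k$ and no error.
2. By (F1), some $X$ of rank at most $\sqrt{2n}$ has no error on the dataset.
3. For finite $p$, let $B=\lceil C_1pA\rceil$. Average the $p$-th power of (F2) over the dataset. Some outcome of $X_B$ then has error at most $C\sigma\psi(1/(C_1A))$.
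4. Let $B=\lceil C_1A\log(2+\sqrt n/A)\rceil$. Then $B\ge A$, so $\log(2+n/B^2)\le2\log(2+\sqrt n/A)$. Theorem 3 gives error at most $C\sigma\psi(2/(C_1A))$ at every data point.

Since $A\ge1$, the last two errors are at most $C\sigma/\sqrt{C_1A}=C\varepsilon\sqrt{k^kK/C_1}$. This is at most $\varepsilon/k$ once $C_1$ is large in terms of $k$.

**Lower bound.** Let $\zeta=(4k)^{-(k-1)}$, and set

$$\delta=\min\Big\{\frac\zeta2,\ \frac{\zeta c_0^2}{2},\ \frac1{3C_0}\Big\},\qquad \varepsilon_k=\sqrt\delta,\qquad t=\delta\Lambda.$$

If $D<4k$ or $t<2$, then $\Lambda=O_k(1)$, and $B^\star\ge1$ is enough. Assume otherwise. Put $q_0=\lfloor D/(2k)\rfloor$ and $N_0=q_0^{k-1}$, so that $\zeta D^{k-1}\le N_0\le D^{k-1}$.

*Case $t<2N_0$.* Here $k\ge2$. Take $m=2$, $w=1$ and $q=\lfloor(t/2)^{1/(k-1)}\rfloor\le q_0$. Then $2^{-k}t\le N\le t/2$. Also $C_0mNe\le\sqrt n$ and $c_0/\sqrt2\ge\varepsilon$. Proposition 1 gives $B^\star>2^{-k-1}t$.

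*Case $t\ge2N_0$.* Take $q=q_0$ and $w=\max\{1,\Lambda/(2A)\}$. Let $m\ge2$ be the largest power of two not exceeding $t/N_0$. Clearly $w\le p$ and $\Lambda\le2wA$.

We claim that $\Lambda e^w\le3\sqrt n$. This is clear if $w=1$. Otherwise $A\le\Lambda\le\sqrt n$, and

$$\Lambda e^w=2wAe^w\le Ae^{2w}\le A(2+\sqrt n/A)\le3\sqrt n.$$

The remaining hypotheses of Proposition 1 now follow:

- $m\le\delta D/\zeta\le D/2$, so the model fits in $D$ features.
- $m\ge t/(2N_0)\ge(\delta/\varepsilon^2)\cdot\Lambda/(2A)$, so $m\ge w$.
- $C_0mN_0e^w\le3C_0\delta\sqrt n\le\sqrt n$.

Finally, $m\le2\delta w/(\zeta\varepsilon^2)\le c_0^2w/\varepsilon^2$, so $c_0\sqrt{w/m}\ge\varepsilon$. Therefore $B^\star>mN_0/4\ge t/8$. ∎

### A.2 Proof of Theorem 2

Lemma 1 below shows that, with $L=k^218^k$,

$$\sum_i\Big(\sum_{S\ni i}f_S(x)^2\Big)^{1/2}\le L\qquad\text{for every }x\in[0,1]^D.\tag{4}$$

We will apply (4) at a random point spliced together from many inputs. In this proof $S$ ranges over nonempty sets of size at most $k$.

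**Reduction to an average.** For $\alpha$ in the probability simplex, let $\bar\alpha(S)=1/D+\alpha(S)$ and $\Psi(\alpha,x)=\sum_Sf_S(x)^2/\bar\alpha(S)$. This function is continuous and convex in $\alpha$. We will show that every finitely supported probability measure $\mu$ satisfies

$$V:=\min_\alpha\mathbb E_\mu\Psi(\alpha,x)\le k^2L^2.\tag{5}$$

Given (5), the minimax theorem provides, for each finite set of inputs, an $\alpha$ with $\Psi(\alpha,\cdot)\le k^2L^2$ on that set. By compactness of the simplex, one $\alpha$ works for all inputs. The positive probability vector with entries $(\alpha_i+1/D)/2$ gives each $S$ weight at least $\bar\alpha(S)/2$. It proves the theorem with $K=2k^2L^2$.

**Optimality.** Assume $V>0$, and let $\alpha$ attain the minimum in (5). Put

$$\rho_i(x)=\frac1V\sum_{S\ni i}\frac{f_S(x)^2}{\bar\alpha(S)^2},\qquad \tau_i(x)=1+\rho_i(x).$$

Moving $\alpha$ towards the $i$-th vertex of the simplex cannot decrease the objective. Hence

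$$\mathbb E_\mu\rho_i\le\sum_j\alpha_j\,\mathbb E_\mu\rho_j=\frac1V\,\mathbb E_\mu\sum_S\frac{f_S(x)^2\,\alpha(S)}{\bar\alpha(S)^2}\le1,$$

and so $\mathbb E_\mu\tau_i\le2$.

**Splicing.** For each $x$ in the support of $\mu$, let $E_x$ be an independent exponential variable of rate $\mu(x)$. Feature $i$ *picks* the point $x$ that minimizes $E_x/\tau_i(x)$. Define $Y\in[0,1]^D$ by letting $Y_i$ be the $i$-th coordinate of the point picked by $i$.

Let $\mathcal E_{S,x}$ be the event that all features in $S$ pick $x$. On this event $f_S(Y)=f_S(x)$. Up to ties, it occurs exactly when $E_y>E_x\max_{i\in S}\tau_i(y)/\tau_i(x)$ for all $y\ne x$. Integrating over $E_x$ gives

$$\mathbb P(\mathcal E_{S,x})=\frac{\mu(x)}{\sum_y\mu(y)\max_{i\in S}\frac{\tau_i(y)}{\tau_i(x)}}\ge\frac{\mu(x)}{2k}\min_{i\in S}\tau_i(x).\tag{6}$$

Let $\mathcal S_i(x)$ consist of the sets $S\ni i$ with $\tau_i(x)=\min_{j\in S}\tau_j(x)$. Define

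$$R_i(x)^2=\sum_{S\in\mathcal S_i(x)}f_S(x)^2,\qquad Z_{i,x}=\sum_{S\in\mathcal S_i(x)}f_S(x)^2\,\mathbf 1[\mathcal E_{S,x}].$$

The variable $Z_{i,x}$ vanishes unless $i$ picks $x$. It is at most $R_i(x)^2$, and also at most $\sum_{S\ni i}f_S(Y)^2$. With the convention $0/0=0$, it follows that

$$\Big(\sum_{S\ni i}f_S(Y)^2\Big)^{1/2}\ge\sum_x\frac{Z_{i,x}}{R_i(x)}.$$

Sum over $i$, take expectations, and apply (4) and (6). This gives $\mathbb E_\mu\sum_i\tau_iR_i\le2kL$.

Every $S$ belongs to some $\mathcal S_i(x)$. By Cauchy–Schwarz and $\sqrt{\rho_i}\le\tau_i/2$,

$$V\le\mathbb E_\mu\sum_i\sum_{S\in\mathcal S_i(x)}\frac{f_S(x)^2}{\bar\alpha(S)}\le\mathbb E_\mu\sum_iR_i\sqrt{V\rho_i}\le kL\sqrt V.$$

This proves (5). ∎

**Lemma 1.** *The anchored terms of a bounded GA$^k$M satisfy (4).*

*Proof.* This is a Littlewood-type inequality, and the use of Markov's inequality follows [6]. Fix $x$, and let $P(z)=\sum_{|S|\le k}f_S(x)z^S$, including the empty set. On $\{0,1\}^D$ the values of $P$ are values of $g$. By multilinearity, $|P|\le1$ on $[0,1]^D$.

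For $z\in[-1,1]^D$, consider the polynomial $t\mapsto P\big(\frac12\mathbf 1+\frac t3(z-\frac12\mathbf 1)\big)$. It has degree at most $k$ and is bounded by $1$ on $[-1,1]$. Chebyshev's growth bound at $t=3$ gives $|P(z)|\le6^k$.

For $z,z'\in\{\pm1\}^D$, apply Markov's derivative inequality to $t\mapsto P\big(\frac{z+z'}2+t\frac{z-z'}2\big)$ at $t=1$. It gives

$$\Big|\sum_{i:\,z_i\ne z_i'}z_i\,\partial_iP(z)\Big|\le k^26^k.$$

Choose $z'$ to select first the positive summands and then the negative ones. This yields $\sum_i|\partial_iP(z)|\le2k^26^k$. For uniform $z$ we have $\mathbb E(\partial_iP)^2=\sum_{S\ni i}f_S(x)^2$. By (F4), the left side of (4) is at most $3^{k-1}\cdot2k^26^k\le L$. ∎

### A.3 Proof of Theorem 3

We start from a Gaussian sketch and correct it at each dyadic scale. Making a correction low-rank is a smaller instance of the original problem. This lets us bound the optimal constant in terms of a small multiple of itself.

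Fix $n$, and write

$$\lambda=\log(2+n),\qquad \ell(B)=\log(2+n/B^2),\qquad \varphi(B)=\psi(\ell(B)/B).$$

Note that $\ell\ge\log2$, and that $\psi(ct)\le c\,\psi(t)$ for $c\ge1$. Let $\Phi(B)$ be the supremum, over all $d$ and all admissible $M_1,\dots,M_n$, of the infimal error at rank at most $B$. By (F2) with $p=\lambda$,

$$\mathbb E\max_t|\langle M_t,X_m-I\rangle|\le C\psi(\lambda/m).\tag{7}$$

Thus $\Gamma=\max\{1,\sup_B\Phi(B)/\varphi(B)\}$ is finite. It suffices to bound $\Gamma$ independently of $n$.

**Telescoping.** Let $B=2^J\ge\lambda$ and $\eta=10^{-5}$. Build all the $X_m$ from one Gaussian sequence. Then

$$X_B-I=\sum_{j=0}^{J-1}\big(X_{2^jB}-X_{2^{j+1}B}\big)+\big(X_{B^2}-I\big).\tag{8}$$

By (7), the last term contributes expected error at most $C\psi(1/B)\le C\varphi(B)$.

**One scale.** Fix $j<J$, and put

$$m=2^jB,\qquad b=2^{-j}B,\qquad \beta=\eta\,4^{-j}B.$$

Let $G,G'\in\mathbb R^{d\times m}$ hold the first $m$ and the next $m$ Gaussian vectors. Then $P=(G+G')/\sqrt2$ and $Q=(G-G')/\sqrt2$ are independent standard Gaussian matrices. For $W\in\mathbb R^{d\times m}$, define

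$$\mathcal A(W)=\frac{PW^\top+WP^\top}{2m},\qquad N_t=\frac{(M_t+M_t^\top)P}{2m}.$$

Then $X_m-X_{2m}=\mathcal A(Q)$ and $\langle M_t,\mathcal A(W)\rangle=\langle N_t,W\rangle$.

Let $\nu=\max_t\|N_t\|_F$. Each $m\|N_t\|_F$ is a $1$-Lipschitz function of $P$ with mean at most $\sqrt m$. Gaussian concentration and $\log n\le m$ give

$$\mathbb E\nu\le\frac{\sqrt m+\sqrt{2\log n}}{m}\le\frac3{\sqrt m}.$$

Condition on $P$. Let $\theta=\sqrt{2\log(2+n/\beta^2)}$ and

$$\mathcal K=\{W:\ |\langle N_t,W\rangle|\le\theta\nu\ \text{ for all }t\}.$$

By (F3), $\gamma(\mathcal K)\ge(1-e^{-\theta^2/2})^n\ge e^{-2\beta^2}$. Let $V$ be $Q$ minus its nearest point in $\mathcal K$. By (F3) again, $\mathbb E[\,\|V\|_F\mid P\,]\le2\beta$.

**Compressing the correction.** Use the singular value decomposition to write $V=V'+V''$, with $\operatorname{rank}V'\le b$ and $\|V''\|_{\rm op}\le\|V\|_F/\sqrt b$. The $m\times m$ matrices $V''^\top N_t$ have Frobenius norm at most $\nu\|V\|_F/\sqrt b$. By the definition of $\Gamma$, some $Z$ of rank at most $b$ satisfies, for all $t$,

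$$|\langle N_t,V''Z-V''\rangle|=|\langle V''^\top N_t,Z-I\rangle|\le2\Gamma\varphi(b)\,\frac{\nu\|V\|_F}{\sqrt b}.$$

The matrix $Y_j=\mathcal A(V'+V''Z)$ has rank at most $4b$, and

$$\max_t|\langle M_t,X_m-X_{2m}-Y_j\rangle|\le e_j:=\theta\nu+2\Gamma\varphi(b)\,\frac{\nu\|V\|_F}{\sqrt b}.$$

We have $\theta^2\le C(1+j)\ell(B)$ and $\ell(b)\le(1+2j)\ell(B)$. The second bound gives $\varphi(b)\le(1+2j)2^j\varphi(B)$. Since $\sqrt{bm}=B$,

$$\mathbb Ee_j\le\Big(C\sqrt{1+j}\;2^{-j/2}+12\eta\Gamma(1+2j)2^{-j}\Big)\varphi(B).$$

**Closing the recursion.** Sum over $j$, using $\sum_{j\ge0}(1+2j)2^{-j}=6$. Fix an outcome for which $\sum_je_j$, plus the error of the last term of (8), is at most its mean. The matrix $X=X_B-\sum_jY_j$ has rank at most $9B$. Hence

$$\Phi(9B)\le(C+72\eta\Gamma)\,\varphi(B).\tag{9}$$

Now let $B'\ge1$ be any integer.

If $B'\ge18\lambda$, choose a power of two $B\in(B'/18,B'/9]$. Then $B\ge\lambda$ and $\ell(B)\le\ell(B')+2\log18\le10\ell(B')$, so $\varphi(B)\le180\varphi(B')$. Since $\Phi$ is nonincreasing, (9) gives $\Phi(B')\le(C+\Gamma/2)\varphi(B')$.

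If $B'<18\lambda$, then $\lambda\le\ell(B')+2\log B'\le\ell(B')+\lambda/2+C$. Hence $\lambda\le C\ell(B')$, and (7) gives $\Phi(B')\le C\varphi(B')$.

Together these show that $\Gamma\le C+\Gamma/2$. Since $\Gamma$ is finite, $\Gamma\le2C$. ∎

### A.4 Proof of Proposition 1

**Isolating the top order.** A sign vector $\omega=(\omega_0,\dots,\omega_{k-1})$ acts on $x=(u,s,z)$ by multiplying every $s_i$ by $\omega_0$, and every sign in $I_j$ by $\omega_j$. Define

$$\mathcal D\phi(x)=2^{-k}\sum_\omega\omega_0\cdots\omega_{k-1}\,\phi(\omega x).$$

This operator annihilates every term that contains no selector or misses one of the blocks. Among sets of size at most $k$, only the sets $\{i\}\cup T$ with $T\in\mathcal T$ remain.

On such a set, $\mathcal D$ sends $h_{k,b}$ to $\tilde h_b(u_i)s_iz^T$. The function $\tilde h_b$ does not depend on $i$ or $T$, because the encodings and the order of the arguments are the same for all these sets. So a model with $B$ bases satisfies

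$$\mathcal D\hat g(x)=\sum_{i,T}\hat F_{(i,T),u_i}\,s_iz^T,\qquad \hat F_{(i,T),u}=\sum_{b=1}^Ba_{\{i\}\cup T,b}\,\tilde h_b(u).$$

The matrix $\hat F$ is $mN\times mN$ and has rank at most $B$. The function $\mathcal Dg=g$ has the same form, with matrix $F_{(i,T),(T',c)}=\mathbf 1[T=T']H_{ic}/m$. Note that $\sqrt m\,F$ is orthogonal. With $R=F-\hat F$,

$$\mathcal D(g-\hat g)(x)=\Delta_R(x):=\sum_is_i\,Q_{iu_i}(z),\qquad Q_{iu}(z)=\sum_TR_{(i,T),u}\,z^T.$$

**Choosing the dataset.** Let $B\le mN/4$. By Lemma 2 below, the event $\{\Delta_R\ge\kappa\sqrt{w/m}\}$ has probability at least $\kappa e^{-w}$ for uniform $x$. Since $\Delta_R$ is linear in $R$, these events form a class of VC dimension at most $(mN)^2+1$.

Let $n'=\lfloor n/2^k\rfloor$, and take $C_0$ large in terms of $k$. By (F5), there are $n'$ points such that each of these events contains at least $\kappa e^{-w}n'/2$ of them. The dataset consists of the $2^k$ flips of each point, padded arbitrarily to size $n$.

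If $\Delta_R(x)\ge\kappa\sqrt{w/m}$, then $|g-\hat g|\ge\kappa\sqrt{w/m}$ at some flip of $x$. This error therefore occurs on at least a fraction $\kappa2^{-k-2}e^{-w}$ of the dataset. Since $1\le w\le p$,

$$\|g-\hat g\|_p\ge\kappa^2\,2^{-k-2}e^{-1}\sqrt{w/m}.$$

Take $c_0=\kappa^22^{-k-4}$. ∎

**Lemma 2.** *Let $\kappa=(81^{-k}/56)^2$. Suppose that $m\ge2$, $\operatorname{rank}\hat F\le mN/4$ and $1\le w\le m$. Then, for uniform $x$,*

$$\mathbb P\big(\Delta_R(x)\ge\kappa\sqrt{w/m}\big)\ge\kappa e^{-w}.$$

*Proof.* Put $\rho_{iu}=(\sum_TR_{(i,T),u}^2)^{1/2}$, $\tau=m^{-1/2}$ and $v=1/(8m^2)$. Write $\mathbb E_u$ for the average over the $mN$ labels.

**The error is spread over many selectors.** We claim that at least $m/2$ indices $i$ satisfy $\mathbb E_u\min\{\rho_{iu},\tau\}^2\ge v$. Suppose not. Then some set $I$ of $m/2$ indices has

$$\sum_u\sum_{i\in I}\min\{\rho_{iu},\tau\}^2<N/16.$$

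In particular, fewer than $mN/16$ labels $u$ have $\rho_{iu}>\tau$ for some $i\in I$. Set those columns of $R$ to zero, along with all rows outside $I\times\mathcal T$. The resulting matrix $R'$ has $\|R'\|_F^2<N/16$.

On the other hand, $R'-F$ has rank at most $(\frac14+\frac12+\frac1{16})mN$. So $R'$ agrees with $F$ on a subspace of dimension at least $3mN/16$. As $\sqrt m\,F$ is orthogonal, $\|R'\|_F^2\ge3N/16$. This contradiction proves the claim.

We can therefore fix a set $J$ of $m/2$ indices and numbers $0\le r_{iu}\le\min\{\rho_{iu},\tau\}$ with $\mathbb E_ur_{iu}^2=v$ for each $i\in J$.

**A change of measure.** Let $\theta=\sqrt{w/(mv)}$, and for $i\in J$ let $\pi_i=\theta\,\mathbb E_ur_{iu}$. Then $\pi_i\le\sqrt{w/m}\le1$. Define a law $\mathbb P'$ by drawing $z$ uniformly and then treating the selectors independently:

- Each $i\in J$ is *planted* with probability $\pi_i$.
- A planted selector draws $u_i$ with probability proportional to $r_{iu_i}$. It sets $s_i=\operatorname{sgn}Q_{iu_i}(z)$, where $\operatorname{sgn}0=1$.
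- Every other selector is uniform.

Given $z$, the density of selector $i\in J$ with respect to the uniform law is $1-\pi_i+\xi_i$, where

$$\xi_i=2\theta\,r_{iu_i}\,\mathbf 1[s_i=\operatorname{sgn}Q_{iu_i}(z)].$$

Under the uniform law, $\mathbb E\xi_i=\pi_i$ and $\mathbb E\xi_i^2=2w/m$. The full density thus has second moment at most $(1+2w/m)^{m/2}\le e^w$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$\mathbb P(\mathcal E)\ge e^{-w}\,\mathbb P'(\mathcal E)^2.\tag{10}$$

**The planted selectors create a large error.** Let $W_0=\sum_{i\text{ planted}}r_{iu_i}$. Under $\mathbb P'$, this is a sum of independent variables in $[0,\tau]$, with mean

$$\mu=\frac m2\,\theta v=\sqrt{\frac{w}{32m}}.$$

Since $\tau\le6\mu$, we have $\mathbb E'W_0^2\le\mu^2+\tau\mu\le7\mu^2$.

Let $W\le W_0$ retain only the summands with $|Q_{iu_i}(z)|\ge\rho_{iu_i}/2$. The signs $z$ are independent of the labels and of the planting, so (F4) gives $\mathbb E'W\ge9^{-k}\mu$. By Paley–Zygmund,

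$$\mathbb P'\big(W\ge9^{-k}\mu/2\big)\ge81^{-k}/28.$$

The planted selectors contribute $\sum_{i\text{ planted}}|Q_{iu_i}(z)|\ge W/2$ to $\Delta_R$. Given $z$, the labels and the planting, the contribution of the other selectors is symmetric about zero. Therefore

$$\mathbb P'\big(\Delta_R\ge9^{-k}\mu/4\big)\ge81^{-k}/56.$$

Since $9^{-k}\mu/4\ge\kappa\sqrt{w/m}$, inequality (10) proves the lemma. ∎
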